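# DECIDING WHEN TIES MATTER IN DISTRIBUTIONAL CONTROL: A RIGIDITY THEOREM FOR FINITE MDPS WITH INTEGER REWARDS AND RATIONAL DISCOUNT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Distributional reinforcement learning estimates the law of the discounted return. In control, ties between optimal actions can make the estimates oscillate when the tied actions have different return laws. These laws are usually infinite mixtures of overlapping pieces, and categorical algorithms round them at every backup. It is therefore unclear how to tell whether a tie matters, or whether rounding can make a harmless tie harmful. We answer both questions for finite MDPs with integer rewards and a rational discount, using an integer grid that covers the range of returns. Our main theorem states that the return law alone determines the joint law of the categorical return and all its rounding errors. In particular, the categorical fixed point is an exact function of the true return law, whichever MDP produced that law. The theorem gives an algorithm that decides equality of return laws in time polynomial in the input length and the reward range. The same algorithm decides whether greedy distributional value iteration converges for every initialization and every way of breaking ties. We also prove that if a tabular recursion with exact mixture updates and divergent stepsize sums converges, then so does the categorical recursion on the same data. Counterexamples show that finiteness, rationality and grid alignment cannot be dropped from the main theorem.

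## 1 INTRODUCTION

Distributional reinforcement learning replaces the expected return by its probability law (Bellemare et al., 2017; 2023). Since this law is infinite-dimensional, algorithms such as C51 store it on a finite grid and project onto that grid after each Bellman backup.

The standard convergence theorems for greedy control assume a unique optimal policy (Rowland et al., 2018; Bellemare et al., 2023). Otherwise the greedy action may switch forever between actions with equal means and unequal laws. Anonymous (2026) removes this oscillation with double distributional value iteration (DDVI), which cools a softmax policy toward the uniform optimal policy. That analysis treats exact operators, while the accompanying experiments use the categorical projection. Two questions remain. Which MDPs have ties that need such a remedy? And can the projection create oscillation that the exact recursion does not have?

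Both questions concern exact equality of return laws. Approximation bounds cannot certify equality. Comparing reward sequences does not settle it either, because different reward processes can have the same discounted sum. Moreover, rounding occurs at every step, so its effect appears to depend on when rewards arrive.

We show that this dependence disappears for finite MDPs with integer rewards and rational discount $\gamma$. On an integer grid covering the returns, the categorical fixed point is the law of an integer random variable $Y_0$ satisfying

$$Y_t=R_t+\gamma Y_{t+1}+\varepsilon_t,$$

where $\varepsilon_t$ is the error of a randomized rounding. The true return is

$$G=Y_0-\sum_{t\ge0}\gamma^t\varepsilon_t. \tag{1}$$

We call $\tau=(Y_0,\varepsilon_0,\varepsilon_1,\dots)$ the *rounding trace*. Many traces can give the same number $G$. Nevertheless, **the law of $G$ determines the law of the whole trace**.

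The proof studies linear relations among integer translates of the return laws. Write $\gamma=p/q$ in lowest terms. Because there are finitely many states, one Bellman step splits each relation into separate relations, one for each residue modulo $p$. By duality, the tables that satisfy all the relations form a space preserved by the categorical backup. Contraction then places the categorical fixed point in that space.

In this setting, the paper makes three contributions.

1. We prove that the return law determines the trace law, and hence the categorical fixed point. It determines the law of the reward sequence in every finite model exactly when the reward range is smaller than $\max(p,q-p)$.
2. We decide equality of return laws, and whether all ties of an MDP are harmless, in time polynomial in the input length and the reward range. The discount is encoded in binary, and there is no further dependence on the horizon.
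3. We prove that convergence of exact tabular mixture updates implies convergence of categorical updates on the same data. The statement holds path by path, provided each coordinate's stepsizes have infinite sum. The policies need not converge.

## 2 RELATED WORK

**Distributional control.** Bellemare et al. (2017) showed that greedy distributional iteration can fail to converge, and Bringas Miranda et al. (2026) give such examples for moment iteration. Jhaveri et al. (2025) and Anonymous (2026) select a particular optimal policy through a vanishing temperature. We give a test for whether any selection is needed.

**Categorical representations.** Rowland et al. (2018) bound the distance between the categorical fixed point and the true law. Rowland et al. (2019) show that the categorical statistics are not Bellman closed: in general, the fixed point is not the projection of the true law. Under our assumptions it is still a function of the true law, but that function can be discontinuous. Computing the fixed point from a linear system follows Rowland et al. (2024). Recursively rounded returns also appear in Kaya et al. (2026).

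**Equivalence testing.** Equality of the output laws of two hidden Markov models is decidable by linear algebra (Schützenberger, 1961; Tzeng, 1992). The last stage of our algorithm is that procedure. Kiefer et al. (2013) treat distributions of undiscounted accumulated rewards. Discounting raises arithmetic difficulties, as the target discounted-sum problem illustrates (Boker et al., 2015). Splitting generating functions by residue classes is standard for automatic sequences and Mahler equations (Allouche & Shallit, 2003; Adamczewski & Faverjon, 2017). Our use of both the numerator and the denominator of $\gamma$ is inspired by rational-base numeration (Akiyama et al., 2008; Steiner & Thuswaldner, 2015).

The nearest convergence result is Theorem 2 of Rowland et al. (2018), which treats categorical Q-learning with a unique optimal policy. For integer rewards and rational discount, Corollary 2 below needs only a unique optimal *return law*. We know of no earlier result showing that repeated projection preserves equality of return laws, and no earlier polynomial-time test of that equality at general rational discounts.

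## 3 ALGORITHM

### 3.1 Preliminaries

#### 3.1.1 Markov Decision Processes

An MDP has finite state and action sets, a kernel $P(r,s'\mid s,a)$, and a discount $\gamma\in(0,1)$. Put $H=(1-\gamma)^{-1}$. A stationary policy is *optimal* if at every state it uses only maximizers of the optimal action value $Q^*$. Let $\pi^*$ be the policy that is uniform on these maximizers.

A *finite chain* is a finite set $\mathcal X$ with a probability kernel $\kappa(r,x'\mid x)$. It generates states $X_t$, rewards $R_t$ and the return $G=\sum_{t\ge0}\gamma^tR_t$. A stationary policy $\pi$ defines a chain on state–action pairs by

$$\kappa(r,(s',a')\mid(s,a))=P(r,s'\mid s,a)\,\pi(a'\mid s').$$

For this chain we write a superscript $\pi$ in place of $\kappa$.

**Assumption 1.** *The discount is $\gamma=p/q$, with coprime integers $0<p<q$. All rewards are integers in $[r_-,r_+]$, where $r_-$ and $r_+$ are integers. The grid is $\mathcal Y=\{L,\dots,U\}$, with integers $L\le r_-H$ and $U\ge r_+H$.*

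We call $D=r_+-r_-$ the *reward range*. By rescaling, the assumption covers any grid $h\mathbb Z$ that contains the rewards, restricted to an interval that covers the returns.

#### 3.1.2 Exact and Categorical Backups

Let $b_r(z)=r+\gamma z$. The categorical projection $\Pi\mu$ is the law of $\lfloor Z+V\rfloor$, where $Z\sim\mu$ and $V$ is an independent uniform variable on $[0,1)$. Define

$$(\mathcal T^\kappa\eta)(x)=\sum_{r,x'}\kappa(r,x'\mid x)\,(b_r)_\#\eta(x'),\qquad \mathcal C^\kappa=\Pi\mathcal T^\kappa .$$

Both operators preserve support in $[L,U]$ and extend linearly to signed measures. Rounding preserves means, and

$$\mathbb E\big|\lfloor z+V\rfloor-\lfloor z'+V\rfloor\big|=|z-z'|.$$

Both operators are therefore $\gamma$-contractions in $\overline W_1$, the maximum over $x$ of the 1-Wasserstein distance. Their fixed points are the return laws $\eta^\kappa(x)=\mathrm{Law}_x(G)$ and the categorical laws $\psi^\kappa(x)$. We regard $\psi^\kappa$ as a table in $\mathbb R^{\mathcal X\times\mathcal Y}$.

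### 3.2 The Rounding-Trace Test

**The trace.** Let $V_0,V_1,\dots$ be independent uniform variables on $[0,1)$, independent of the chain. For each $N$, set $Y_N^N=L$ and

$$Y_t^N=\lfloor R_t+\gamma Y_{t+1}^N+V_t\rfloor,\qquad t<N.$$

For fixed $t$, these variables lie in $\mathcal Y$ and are nondecreasing in $N$. They therefore stabilize at a value $Y_t$, and the limits obey the same recursion. The laws of $Y_0^N$ are obtained by applying $\mathcal C^\kappa$ to the constant table $\delta_L$ a total of $N$ times. Hence $\mathrm{Law}_x(Y_0)=\psi^\kappa(x)$.

Define

$$\varepsilon_t=Y_t-R_t-\gamma Y_{t+1}\in\mathcal E:=q^{-1}\mathbb Z\cap(-1,1),\qquad \tau=(Y_0,\varepsilon_0,\varepsilon_1,\dots).$$

Telescoping gives (1).

**Matrices for the trace.** For $e\in\mathcal E$, define a linear map on tables by

$$(C_e\zeta)(x,y)=(1-|e|)\sum_{\substack{r,x',y'\\ r+\gamma y'+e=y}}\kappa(r,x'\mid x)\,\zeta(x',y'). \tag{2}$$

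Rounding $r+\gamma y'$ produces error $e$ with probability $1-|e|$ if $\gamma y'+e$ is an integer, and with probability zero otherwise. Thus $\mathcal C^\kappa=\sum_eC_e$. Each $y'$ allows at most two errors, so at most $2|\mathcal Y|$ of these matrices are nonzero.

Given $(R_0,X_1)$, the shifted trace $(Y_1,\varepsilon_1,\dots)$ has law $\mathrm{Law}_{X_1}(\tau)$ and is independent of $V_0$. Induction on $k$ gives

$$\mathbb P_x(Y_0=y,\ \varepsilon_0=e_0,\dots,\varepsilon_{k-1}=e_{k-1})=(C_{e_0}\cdots C_{e_{k-1}}\psi^\kappa)(x,y). \tag{3}$$

Similarly, with $M_r(x,x')=\kappa(r,x'\mid x)$,

$$\mathbb P_x(R_0=r_0,\dots,R_{k-1}=r_{k-1})=(M_{r_0}\cdots M_{r_{k-1}}\mathbf 1)(x). \tag{4}$$

> **Algorithm 1** Exact comparison of two return laws
>
> **Input:** A finite chain with rational probabilities satisfying Assumption 1, and states $x_1,x_2$.
>
> **Output:** Whether $\eta^\kappa(x_1)=\eta^\kappa(x_2)$.
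>
> 1. If $p>D$, set $\zeta_0=\mathbf 1$ and $\mathcal M=\{M_r\}$.
> 2. Otherwise take the smallest admissible grid. Solve $\mathcal C^\kappa\zeta_0=\zeta_0$ with all row sums equal to one, and set $\mathcal M=\{C_e:C_e\ne0\}$.
> 3. Start a list with $\zeta_0$. For each listed $\zeta$ and each $M\in\mathcal M$, append $M\zeta$ if it lies outside the span of the list.
> 4. Answer "equal" exactly when every listed vector has identical rows at $x_1$ and $x_2$.

## 4 THEORETICAL ANALYSIS

Section 4.1 states the rigidity theorem. Sections 4.2 and 4.3 apply it to planning and to sampled updates. Proofs are in the appendices.

### 4.1 Rigidity of return laws

**Theorem 1.** *Under Assumption 1, for every finite chain and every $u\in\mathbb R^{\mathcal X}$,*

$$\sum_xu_x\,\mathrm{Law}_x(G)=0\quad\Longleftrightarrow\quad\sum_xu_x\,\mathrm{Law}_x(\tau)=0. \tag{5}$$

*Consequently there is a single map $\Psi$, defined on the return laws of all finite chains satisfying Assumption 1, such that*

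$$\psi^\kappa(x)=\Psi\big(\eta^\kappa(x)\big)\qquad\text{for all such }\kappa\text{ and all }x.$$

The transition probabilities may be arbitrary real numbers. No irreducibility or genericity is assumed.

For an arbitrary finite grid, the categorical projection first clips to the range of the grid and then rounds without bias to a neighboring atom. When the reward range is small, these grids are covered too.

**Corollary 1 (Recovering the reward process).** *Under Assumption 1, the return law determines the law of $(R_0,R_1,\dots)$ among all finite chains with rewards in $\{r_-,\dots,r_+\}$ if and only if*

$$D<\max(p,q-p). \tag{6}$$

*Under (6), the categorical fixed point is a function of the return law on every finite grid, including grids that clip.*

For $\gamma=0.99$, condition (6) is $D\le98$. It covers the discount and the rewards $\{-1,0,1\}$ used by C51 on Atari.

### 4.2 Analysis of planning

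A *greedy run* is a sequence $\eta_{t+1}=\mathcal T^{\pi_t}\eta_t$ of laws on $[L,U]$ in which each $\pi_t$ uses only actions maximizing the means of $\eta_t$. The initialization and the resolution of ties are arbitrary. A state is a *successor* if some state–action pair leads to it with positive probability.

**Theorem 2.** *Suppose Assumption 1 holds and all probabilities are rational. Algorithm 1 is correct and runs in time polynomial in the binary input length and $D$. For a finite MDP, the following conditions are equivalent and can be decided within a bound of the same form:*

*(a) At every successor $s$, all optimal actions $a$ have the same law $\eta^{\pi^*}(s,a)$.*

*(b) All optimal policies $\pi$ have the same table of return laws $\eta^\pi$.*

*(c) Every greedy run converges in $\overline W_1$.*

We call the ties *harmless* when (a) holds. The equivalence of the three conditions is elementary and does not use rationality. The content of the theorem is that they can be tested exactly.

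The dependence on $D$ rather than $\log D$ meets a known obstacle.

**Proposition 1.** *Fix a rational $\gamma\in(0,1)$ and encode rewards in binary. Identity testing for algebraic branching programs over $\mathbb Q$ reduces in polynomial time to deciding whether ties are harmless.*

A deterministic algorithm polynomial in $\log D$ would therefore derandomize that identity test, a long-standing problem (Shpilka & Yehudayoff, 2010).

### 4.3 Analysis of stochastic approximation

Fix a finite set $\mathcal X$. Let $\kappa_t$ be any sequence of kernels on $\mathcal X$ with rewards as in Assumption 1. Let $\alpha_t(x)\in[0,1]$ satisfy $\sum_t\alpha_t(x)=\infty$ for every $x$. Starting from laws $\eta_0$ on $[L,U]$ and $\psi_0=\Pi\eta_0$, consider

$$\eta_{t+1}(x)=(1-\alpha_t(x))\,\eta_t(x)+\alpha_t(x)\,(\mathcal T^{\kappa_t}\eta_t)(x), \tag{7}$$

$$\psi_{t+1}(x)=(1-\alpha_t(x))\,\psi_t(x)+\alpha_t(x)\,(\mathcal C^{\kappa_t}\psi_t)(x). \tag{8}$$

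Planning corresponds to $\alpha_t\equiv1$. For sampled updates, $\kappa_t(\cdot\mid x)$ is the point mass at the observed reward, next state and target action. The two recursions have equal means at all times. A rule that selects actions from the means, such as a greedy or softmax rule, therefore generates the same kernels for both when given the same randomness.

**Theorem 3.** *Under Assumption 1 and the stepsize condition above, suppose that $\eta_t\to\eta$ in $\overline W_1$. Then $\eta$ is the table of return laws of a finite chain, and*

$$\psi_t(x)\to\Psi(\eta(x))\qquad\text{for every }x.$$

*Moreover, (7) converges if and only if (8) converges on every refined grid $N^{-1}\mathbb Z\cap[L,U]$, $N\ge1$.*

**Corollary 2 (Categorical Q-learning with ties).** *Suppose Assumption 1 holds and the ties of a finite MDP are harmless. Run (8) on one pair at a time, with a fresh transition drawn from $P$ and any greedy target action. Suppose the pair and its stepsize are chosen before the transition is drawn. Suppose also that, almost surely, $\sum_t\alpha_t(x)=\infty$ and $\sum_t\alpha_t(x)^2\le c$ for every $x$ and some constant $c$. Then $\psi_t\to\psi^{\pi^*}$ almost surely.*

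## 5 EXAMPLES

### 5.1 What the test must detect

**Equal laws from different reward processes.** Let $\gamma=2/3$, and let $\xi_t$ be independent fair bits. One chain pays $3\xi_t$ at time $t$. Another pays $3\xi_0+2\xi_1$ at time zero and $2\xi_{t+1}$ at each time $t\ge1$. Both returns equal $3\sum_t\gamma^t\xi_t$. The reward processes differ, and so do the laws of the truncated returns at every positive horizon. By Theorem 1, the categorical fixed points at the two starting states agree exactly.

**Differences hidden by projection.** Let $\gamma=1/2$. Compare a fair bit paid at time zero with a sure reward of one paid at time one. Their return laws differ, but both categorical laws are $\frac12\delta_0+\frac12\delta_1$. The traces separate them: $\varepsilon_0=0$ in the first case and $\varepsilon_0=\pm\frac12$ in the second. Comparing categorical fixed points alone is therefore insufficient.

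### 5.2 Why the assumptions are needed

**Rewards off the grid.** Take $\gamma=2/3$ and the grid $\{0,2,\dots,10\}$. The reward sequences $(2,0,0,\dots)$ and $(0,3,0,\dots)$ both have return $2$. Their categorical laws are $\delta_2$ and $\frac16\delta_0+\frac23\delta_2+\frac16\delta_4$. Offer them as two actions at a state entered with reward zero. The tie is harmless, yet alternating between the actions makes the categorical iteration oscillate at the preceding state.

**Irrational algebraic discounts.** Suppose $\gamma$ is irrational and $\sum_{t=0}^da_t\gamma^t=0$, with integers $a_t$ and $a_d\ne0$. The rewards $(a_0,\dots,a_d,0,\dots)$ have return zero. Here $Y_d=a_d$ almost surely, and $Y_{d-1}$ has positive variance because $\gamma a_d\notin\mathbb Z$. Unbiased rounding gives $\mathrm{Var}(Y_t)\ge\gamma^2\mathrm{Var}(Y_{t+1})$, so $Y_0$ is not constant. The all-zero reward sequence has the same return and categorical law $\delta_0$.

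**Infinitely many states.** Let $\gamma=2/3$. Since $\gamma\ge1/2$, the sums $\sum_{t\ge1}\gamma^td_t$ with $d_t\in\{0,1\}$ fill $[0,2]$. Choose digits with sum one. A deterministic countable chain can pay $(0,d_1,d_2,\dots)$. Every integer $y$ satisfies $|\gamma y-1|\ge1/3$, so $\mathbb P(Y_0\ne1)\ge1/3$. The sequence $(1,0,0,\dots)$ has the same return and $Y_0=1$.

Truncating the digits gives finite chains whose return laws tend to $\delta_1$, while $\mathbb P(Y_0\ne1)\ge1/3$ persists. Thus $\Psi$ is discontinuous at this discount, and Theorem 3 does not follow from continuity.

## 6 CONCLUSION

In finite MDPs with integer rewards and rational discount, a return law determines the law of its rounding trace on a covering integer grid. This reduces equality of return laws to finite linear algebra and gives an exact test for harmless ties. It also shows that such a grid can hide oscillation but cannot create it.

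The results have several limits. The test needs the exact model and is polynomial in the reward range rather than its logarithm. We do not know whether a randomized algorithm can remove the latter restriction. The test concerns all greedy runs together, so a particular run may converge even when the test fails. The convergence results cover tabular mixture updates and do not cover cross-entropy gradient steps or function approximation.

## AI USE STATEMENT

This paper, including its proofs, was written by an AI system. No numerical experiments were run.

## REFERENCES

Boris Adamczewski and Colin Faverjon. Méthode de Mahler: relations linéaires, transcendance et applications aux nombres automatiques. *Proceedings of the London Mathematical Society*, 115, 2017.

Shigeki Akiyama, Christiane Frougny, and Jacques Sakarovitch. Powers of rationals modulo 1 and rational base number systems. *Israel Journal of Mathematics*, 168, 2008.

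Jean-Paul Allouche and Jeffrey Shallit. *Automatic Sequences*. Cambridge University Press, 2003.

Anonymous. Resolving non-convergence in distributional control: A homotopy approach with double distributional value iteration. Under review at ICLR 2027, 2026.

Marc G. Bellemare, Will Dabney, and Rémi Munos. A distributional perspective on reinforcement learning. In *ICML*, 2017.

Marc G. Bellemare, Will Dabney, and Mark Rowland. *Distributional Reinforcement Learning*. MIT Press, 2023.

Udi Boker, Thomas A. Henzinger, and Jan Otop. The target discounted-sum problem. In *LICS*, 2015.

Juliet Bringas Miranda, Aurélien Garivier, and Olivier Cappé. Distributional reinforcement learning via Bellman-closed statistics. arXiv:2612.18265, 2026.

Yash Jhaveri, Harley Wiltzer, Patrick Shafto, Marc G. Bellemare, and David Meger. Convergence theorems for entropy-regularized and distributional reinforcement learning. In *NeurIPS*, 2025.

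Ege C. Kaya, Aliasghar Pourghani, Vijay Gupta, and Abolfazl Hashemi. Quotient-categorical representations for Bellman-compatible average-reward distributional reinforcement learning. arXiv:2605.11289, 2026.

Stefan Kiefer, Andrzej S. Murawski, Joël Ouaknine, Björn Wachter, and James Worrell. On the complexity of equivalence and minimisation for Q-weighted automata. *Logical Methods in Computer Science*, 9(1), 2013.

Mark Rowland, Marc G. Bellemare, Will Dabney, Rémi Munos, and Yee Whye Teh. An analysis of categorical distributional reinforcement learning. In *AISTATS*, 2018.

Mark Rowland, Robert Dadashi, Saurabh Kumar, Rémi Munos, Marc G. Bellemare, and Will Dabney. Statistics and samples in distributional reinforcement learning. In *ICML*, 2019.

Mark Rowland, Li Kevin Wenliang, Rémi Munos, Clare Lyle, Yunhao Tang, and Will Dabney. Near-minimax-optimal distributional reinforcement learning with a generative model. In *NeurIPS*, 2024.

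Marcel-Paul Schützenberger. On the definition of a family of automata. *Information and Control*, 4, 1961.

Amir Shpilka and Amir Yehudayoff. Arithmetic circuits: A survey of recent results and open questions. *Foundations and Trends in Theoretical Computer Science*, 5, 2010.

Wolfgang Steiner and Jörg M. Thuswaldner. Rational self-affine tiles. *Transactions of the American Mathematical Society*, 367, 2015.

John N. Tsitsiklis. Asynchronous stochastic approximation and Q-learning. *Machine Learning*, 16, 1994.

Wen-Guey Tzeng. A polynomial-time algorithm for the equivalence of probabilistic automata. *SIAM Journal on Computing*, 21(2), 1992.

## A PROOF OF RIGIDITY

### A.1 Proof of Theorem 1

Fix a finite chain. Let $\Phi(\theta)$ be the column vector with entries $\mathbb E_xe^{\theta G}$, and put $M(z)=\sum_rz^rM_r$. Returns are bounded, so $\Phi$ is entire. The Bellman equation reads

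$$\Phi(\theta)=M(e^\theta)\,\Phi(\gamma\theta). \tag{9}$$

A *relation* is a row vector $v(z)$ of complex Laurent polynomials such that $v(e^\theta)\Phi(\theta)=0$ for all $\theta\in\mathbb C$. Write $v_x(z)=\sum_cv_{x,c}z^c$. By uniqueness of Fourier transforms, $v$ is a relation exactly when

$$\sum_{x,c}v_{x,c}\,\mathrm{Law}_x(c+G)=0. \tag{10}$$

Identify a table $\zeta\in\mathbb R^{\mathcal X\times\mathcal Y}$ with the column vector $\zeta_x(z)=\sum_y\zeta(x,y)z^y$. Define the subspace

$$\mathcal B=\{\zeta:\ v(z)\zeta(z)=0\text{ for every relation }v\}.$$

We use three lemmas.

**Lemma 1 (Relations split modulo $p$).** *Let $v$ be a relation, and write*

$$v(z)M(z)=\sum_{j=0}^{p-1}z^jw_j(z^p), \tag{11}$$

*where the $w_j$ are row vectors of Laurent polynomials. Then each $w_j(z^q)$ is a relation.*

**Lemma 2.** *$C_e\mathcal B\subseteq\mathcal B$ for every $e\in\mathcal E$.*

**Lemma 3.** *$\psi^\kappa\in\mathcal B$.*

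*Proof of Theorem 1.* By (1), $G$ is a fixed measurable function of $\tau$. This gives the implication from right to left in (5).

Conversely, suppose $\sum_xu_x\mathrm{Law}_x(G)=0$. The constant row vector $u$ is then a relation. By Lemmas 2 and 3, every table $C_{e_0}\cdots C_{e_{k-1}}\psi^\kappa$ belongs to $\mathcal B$. Hence

$$\sum_xu_x\,(C_{e_0}\cdots C_{e_{k-1}}\psi^\kappa)(x,y)=0\qquad\text{for all }y.$$

By (3), the signed measure $\sum_xu_x\mathrm{Law}_x(\tau)$ vanishes on all cylinder sets. It is therefore zero.

Finally, suppose states of two finite chains have equal return laws. Apply (5) to the disjoint union of the chains, with $u$ equal to $1$ and $-1$ at those states and zero elsewhere. The trace laws agree, and in particular so do the laws of $Y_0$. Thus $\Psi$ is well defined. □

### A.2 Proofs of the lemmas

*Proof of Lemma 1.* For $k\ge1$, set $z_k=\exp(\theta/\gamma^k)$ and

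$$v_k(\theta)=v(z_k)M(z_k)M(z_{k-1})\cdots M(z_1).$$

Iterating (9) gives

$$v_k(\theta)\Phi(\theta)=v(z_k)\Phi(\theta/\gamma^k)=0. \tag{12}$$

The rows $v_k$ lie in a space of dimension $|\mathcal X|$ over the field of meromorphic functions on $\mathbb C$. So for some $m\ge0$ there are meromorphic functions $f_k$ with

$$v_{m+1}(\theta)=\sum_{k=1}^mf_k(\theta)\,v_k(\theta). \tag{13}$$

Fix an integer $\ell$ and replace $\theta$ by $\theta+2\pi i\ell p^m$ in (13). This multiplies $z_k$ by $\exp(2\pi i\ell q^kp^{m-k})$. The factor is one for $k\le m$. For $k=m+1$ it is

$$\omega=\exp(2\pi i\ell q^{m+1}/p).$$

We obtain

$$v(\omega z_{m+1})M(\omega z_{m+1})\,M(z_m)\cdots M(z_1)=\sum_{k=1}^mf_k(\theta+2\pi i\ell p^m)\,v_k(\theta).$$

Multiply on the right by the *unshifted* vector $\Phi(\theta)$. By (12), the right side vanishes away from a discrete set of poles. The left side is entire, so (9) yields

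$$v(\omega z_{m+1})M(\omega z_{m+1})\,\Phi(\theta/\gamma^m)=0\qquad\text{for all }\theta.$$

Put $\sigma=\theta/\gamma^m$. Then $z_{m+1}=e^{\sigma/\gamma}$ and $z_{m+1}^p=e^{q\sigma}$. Substituting (11) gives

$$\sum_{j=0}^{p-1}\omega^j\,e^{j\sigma/\gamma}\,w_j(e^{q\sigma})\Phi(\sigma)=0. \tag{14}$$

Since $p$ and $q$ are coprime, $\omega$ runs through all $p$-th roots of unity as $\ell$ varies. Inverting the discrete Fourier transform in (14) gives $w_j(e^{q\sigma})\Phi(\sigma)=0$ for every $j$ and $\sigma$. □

*Proof of Lemma 2.* Let $\zeta\in\mathcal B$, and split it modulo $q$:

$$\zeta(z)=\sum_{h=0}^{q-1}z^h\zeta^{(h)}(z^q).$$

Let $v$ be a relation, with $w_j$ as in (11). By Lemma 1 and the definition of $\mathcal B$,

$$0=w_j(z^q)\zeta(z)=\sum_{h=0}^{q-1}z^h\,w_j(z^q)\zeta^{(h)}(z^q).$$

Different summands have exponents in different classes modulo $q$. Each Laurent polynomial $w_j\zeta^{(h)}$ is therefore zero. Evaluating it at $z^p$ and summing over $j$ gives

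$$v(z)M(z)\zeta^{(h)}(z^p)=\sum_{j=0}^{p-1}z^j\,w_j(z^p)\zeta^{(h)}(z^p)=0. \tag{15}$$

Now fix $e\in\mathcal E$. By coprimality, exactly one $h\in\{0,\dots,q-1\}$ makes $c=\gamma h+e$ an integer. The atoms contributing to (2) are $y'=h+qk$, and they are sent to $y=r+c+pk$. This integer is at distance less than one from $r+\gamma y'\in[L,U]$, so it belongs to $\mathcal Y$. Consequently

$$(C_e\zeta)(z)=(1-|e|)\,z^c\,M(z)\zeta^{(h)}(z^p).$$

By (15), every relation annihilates this vector. □

*Proof of Lemma 3.* Define $\zeta(x,y)=\mathbb P_x(\lfloor G\rfloor=y)$. For integer $c$, we have $\lfloor c+G\rfloor=c+\lfloor G\rfloor$. Pushing (10) forward by the floor function therefore gives $v(z)\zeta(z)=0$ for every relation $v$. Thus $\zeta\in\mathcal B$.

By Lemma 2 and $\mathcal C^\kappa=\sum_eC_e$, all iterates $(\mathcal C^\kappa)^N\zeta$ lie in $\mathcal B$. They converge to $\psi^\kappa$ by contraction. The finite-dimensional subspace $\mathcal B$ is closed, so it contains the limit. □

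### A.3 Proof of Corollary 1

Consider all sequences $(r_t,y_t)_{t\ge0}$ with $r_t\in\{r_-,\dots,r_+\}$, $y_t\in\mathcal Y$ and $y_t-r_t-\gamma y_{t+1}\in\mathcal E$. They form a compact set in the product topology, and the map to the trace is continuous. We show that it is injective under (6).

Take two sequences with the same trace and put $d_t=y_t-y_t'$. Then $d_0=0$ and

$$d_t=(r_t-r_t')+\gamma d_{t+1}.$$

Since $\gamma d_{t+1}$ is an integer, $q$ divides $d_{t+1}$. Suppose $t$ is the first index with $d_{t+1}\ne0$. Then

$$D\ge|r_t-r_t'|=\gamma|d_{t+1}|\ge p.$$

The sequence $d_t$ is bounded, so iterating its recursion also gives

$$q\le|d_{t+1}|\le\frac D{1-\gamma}=\frac{Dq}{q-p}.$$

Hence $D\ge q-p$, contradicting (6). All $d_t$ vanish, and the rewards coincide.

A continuous injection from a compact metric space has a continuous inverse on its image. The reward sequence is thus a fixed measurable function of the trace, and Theorem 1 shows that the return law determines its law.

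If (6) fails, consider $(p,0,0,\dots)$ and $(0,q-p,q-p,\dots)$. Both have return $p$. Adding $r_-$ to every entry gives two different admissible reward sequences with equal returns, each generated by a two-state chain.

For the last assertion, let $\Pi'$ be the projection on any finite grid. Clipping is 1-Lipschitz, and rounding is monotone and unbiased, so $\Pi'$ is nonexpansive in $W_1$. Iteration from a constant table $\delta_a$ therefore converges to the categorical fixed point. By linearity, its $N$-th iterate at $x$ is

$$\mathbb E_x\big[\Pi'(b_{R_0})_\#\cdots\Pi'(b_{R_{N-1}})_\#\delta_a\big].$$

This depends only on the law of the reward sequence, which under (6) depends only on the return law. □

## B PROOFS FOR PLANNING

### B.1 Proof of Theorem 2

**Correctness.** The system in Step 2 has $\psi^\kappa$ as a solution. The difference of two solutions has zero row sums, so it is a scalar multiple of a difference of two probability tables. Contraction forces such a fixed vector to be zero. Hence $\zeta_0=\psi^\kappa$.

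When Step 3 ends, the span of the list contains $\zeta_0$ and is invariant under $\mathcal M$. It is therefore the span of all products of matrices in $\mathcal M$ applied to $\zeta_0$.

If $p>D$, Step 4 tests equality of the reward-process laws by (4). This is equivalent to equality of the return laws by Corollary 1. If $p\le D$, Step 4 tests equality of the trace laws by (3), and Theorem 1 applies.

**Running time.** In the first case there are at most $D+1$ matrices, of dimension $|\mathcal X|$. In the second case,

$$H=1+\frac p{q-p}\le D+1,$$

so $|\mathcal Y|\le D(D+1)+3$. There are at most $2|\mathcal Y|$ nonzero matrices, of dimension $|\mathcal X||\mathcal Y|$. They are found by listing the possible errors for each atom.

In either case let $n$ be the dimension. The list has at most $n$ vectors, each obtained by applying fewer than $n$ matrices to $\zeta_0$. The matrices and $\zeta_0$ have rational entries of polynomial bit length, and hence so do the listed vectors. Gaussian elimination performs all the steps in polynomial time.

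For an MDP, compute $Q^*$ exactly by linear programming and form $\pi^*$. Condition (a) then requires polynomially many calls to Algorithm 1.

**(a) implies (c).** The means of a greedy run follow ordinary value iteration and converge to $Q^*$. Thus $\pi_t$ is optimal for all large $t$. By (a), every optimal policy $\pi$ satisfies $\mathcal T^\pi\eta^{\pi^*}=\eta^{\pi^*}$. Eventually

$$\overline W_1(\eta_{t+1},\eta^{\pi^*})\le\gamma\,\overline W_1(\eta_t,\eta^{\pi^*}),$$

and the run converges.

**(c) implies (b).** Suppose optimal policies $\pi$ and $\pi'$ have $\eta^\pi\ne\eta^{\pi'}$. Start from $\eta^{\pi^*}$, and alternate between $\pi$ and $\pi'$ in blocks whose lengths tend to infinity. The means remain $Q^*$, so this is a greedy run. By contraction, both $\eta^\pi$ and $\eta^{\pi'}$ are limit points.

**(b) implies (a).** Let $s$ be a successor of the pair $x$, and let $a,a'$ be optimal at $s$. Modify $\pi^*$ at $s$ to play only $a$, or only $a'$. By (b), both modified policies have fixed point $\eta^{\pi^*}$. Subtracting their Bellman equations at $x$ gives

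$$\Big(\sum_rP(r,s\mid x)e^{\theta r}\Big)\big(\Phi_{(s,a)}(\gamma\theta)-\Phi_{(s,a')}(\gamma\theta)\big)=0,$$

where $\Phi$ is the vector of moment generating functions of $\eta^{\pi^*}$. The first factor is positive for real $\theta$, so the two laws agree. □

### B.2 Proof of Proposition 1

An algebraic branching program is a layered graph with a source, a sink and $d$ layers of edges. Each edge carries a label $c$ or $c\xi_j$, where $c\in\mathbb Q$ and $\xi_1,\dots,\xi_k$ are variables. It computes the polynomial $F$ obtained by summing the products of labels along all source–sink paths. Identity testing asks whether $F=0$.

Choose an integer $B$ larger than the sum of all $|c|$. Build a chain that records the current vertex and the sign of the product of the coefficients seen so far. It follows each outgoing edge with probability $|c|/B$. With the remaining probability it enters an absorbing state with zero rewards.

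An edge in layer $t\in\{0,\dots,d-1\}$ that carries $\xi_j$ pays $q^tp^{d-t}(d+1)^j$. This contributes $p^d(d+1)^j$ to the return. Other edges pay zero.

Make two copies. At the sink, the first copy pays a fair $\pm q^d$ if the recorded sign is positive, and the second does so if it is negative. Otherwise they pay zero. Both then enter the absorbing state.

The copies have equal expected returns. With $z=e^{p^d\theta}$, their moment generating functions differ by

$$B^{-d}\Big(\frac{z+z^{-1}}2-1\Big)\,F\big(z^{d+1},z^{(d+1)^2},\dots,z^{(d+1)^k}\big).$$

Each variable has degree at most $d$, so distinct monomials of $F$ receive distinct powers of $z$. The return laws are therefore equal exactly when $F=0$.

Offer the two copies as the actions at a successor state, with no choice elsewhere. Both actions are optimal, and the tie is harmless exactly when $F=0$. All numbers have polynomial bit length. □

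## C PROOFS FOR STOCHASTIC APPROXIMATION

### C.1 Proof of Theorem 3

Define the averaged kernels by $\bar\kappa_0=\kappa_0$ and

$$\bar\kappa_{t+1}(\cdot\mid x)=(1-\alpha_t(x))\,\bar\kappa_t(\cdot\mid x)+\alpha_t(x)\,\kappa_t(\cdot\mid x).$$

They lie in a compact product of finite simplices. Let $\Omega$ be their nonempty set of limit points.

**Lemma 4 (Convergence criterion).** *Recursion (7) converges to a probability table $\zeta$ if and only if $\eta^\kappa=\zeta$ for every $\kappa\in\Omega$. The same holds for (8), with $\psi^\kappa$ in place of $\eta^\kappa$.*

*Proof.* Let $\zeta_t$ be either sequence, and let $\mathcal O^\kappa$ be its operator, $\mathcal T^\kappa$ or $\mathcal C^\kappa$. For a signed measure of mass zero, use the norm $\|\mu\|=\int|\mu((-\infty,z])|\,dz$. On differences of probability measures it equals $W_1$. For tables, take the maximum over $x$.

Put $u_t=\zeta_t-\mathcal O^{\bar\kappa_t}\zeta$. Its norm is at most $U-L$. The operator is linear in each row of the kernel, so

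$$u_{t+1}(x)=(1-\alpha_t(x))\,u_t(x)+\alpha_t(x)\,\big(\mathcal O^{\kappa_t}(\zeta_t-\zeta)\big)(x).$$

Contraction gives

$$\|u_{t+1}(x)\|\le(1-\alpha_t(x))\|u_t(x)\|+\alpha_t(x)\,\gamma\|\zeta_t-\zeta\|. \tag{16}$$

If $\zeta_t\to\zeta$, then (16) and Lemma 5 give $u_t\to0$. Hence $\mathcal O^{\bar\kappa_t}\zeta\to\zeta$.

Conversely, if $\mathcal O^{\bar\kappa_t}\zeta\to\zeta$, then $\|\zeta_t-\zeta\|\le\|u_t\|+o(1)$. Lemma 5 again gives $u_t\to0$, and so $\zeta_t\to\zeta$.

By compactness and continuity in the kernel, $\mathcal O^{\bar\kappa_t}\zeta\to\zeta$ holds exactly when $\mathcal O^\kappa\zeta=\zeta$ for every $\kappa\in\Omega$. Uniqueness of fixed points completes the proof. □

*Proof of Theorem 3.* Suppose $\eta_t\to\eta$. Lemma 4 gives $\eta^\kappa=\eta$ for all $\kappa\in\Omega$. Each such $\kappa$ is a finite chain satisfying Assumption 1. By Theorem 1,

$$\psi^\kappa(x)=\Psi(\eta(x))\qquad\text{for all }\kappa\in\Omega.$$

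Lemma 4 now gives convergence of $\psi_t$ to this table. After multiplying all rewards and returns by $N$, the same argument applies to the grid of spacing $1/N$.

For the converse, let $\psi_t^{(N)}$ be the run on that grid. One projection moves a law by at most $1/N$ in $W_1$. Since $\gamma H+1=H$, induction gives

$$\overline W_1\big(\eta_t,\psi_t^{(N)}\big)\le H/N\qquad\text{for all }t.$$

If every $\psi_t^{(N)}$ converges, then $\eta_t$ is Cauchy. The space of probability tables on $[L,U]$ is complete, so $\eta_t$ converges. □

### C.2 Proof of Corollary 2

We use two results of Tsitsiklis (1994, Theorem 4 and Lemma 1). Under the stated stepsize conditions, discounted tabular Q-learning with bounded rewards converges almost surely to $Q^*$. Also, a recursion $W_{t+1}=(1-\alpha_t)W_t+\alpha_tw_t$ driven by bounded martingale differences converges almost surely to zero.

The means of $\psi_t$ follow Q-learning. Almost surely, every target action after some finite time is therefore optimal. Since the stepsize sums diverge, the mass that $\bar\kappa_t$ places on suboptimal target actions tends to zero.

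Apply the second result to the centered indicators of each outcome $(r,s')$. It shows that the $(r,s')$-marginal of $\bar\kappa_t(\cdot\mid x)$ tends to $P(\cdot\mid x)$.

Every $\kappa\in\Omega$ thus has marginal $P$ and uses only optimal target actions. Because the ties are harmless, $\mathcal T^\kappa\eta^{\pi^*}=\eta^{\pi^*}$, and so $\eta^\kappa=\eta^{\pi^*}$. Theorem 1 gives $\psi^\kappa=\psi^{\pi^*}$. Lemma 4 gives $\psi_t\to\psi^{\pi^*}$. □

## D TECHNICAL LEMMA

The following standard fact also appears as Lemma 8 of Anonymous (2026).

**Lemma 5.** *Let $d_t(x)$ be bounded and nonnegative on a finite set. Let $\alpha_t(x)\in[0,1]$ with $\sum_t\alpha_t(x)=\infty$, and let $\delta_t\to0$. If*

$$d_{t+1}(x)\le(1-\alpha_t(x))\,d_t(x)+\alpha_t(x)\Big(\gamma\max_{x'}d_t(x')+\delta_t\Big),$$

*then $d_t(x)\to0$ for every $x$.*

*Proof.* Let $\bar d=\limsup_t\max_xd_t(x)$ and fix $c>\gamma\bar d$. For all large $t$, the expression in the large parentheses is at most $c$. Hence

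$$(d_{t+1}(x)-c)_+\le(1-\alpha_t(x))\,(d_t(x)-c)_+ .$$

The stepsize sums diverge, so these positive parts tend to zero and $\bar d\le c$. Letting $c\downarrow\gamma\bar d$ gives $\bar d=0$. □
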